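# The Statistical Price of Local Optimization in Sparse ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Global optima of $\ell_1$-regularized neural networks have excess risk of order $n^{-1/2}$ up to logarithmic factors, and it has been claimed that stationary points do equally well. We show that this fails for ReLU targets, and we determine what can be achieved instead. For high-dimensional Gaussian inputs, we construct polynomial-time estimators with rate $n^{-1/3}$ for shallow targets with orthogonal neurons and arbitrary width, and with rate $n^{-1/4}$ for non-degenerate targets of any fixed depth and width. Both exponents are optimal for algorithms that make polynomially many statistical queries, the second from width eight on. Moreover, no architecture of polynomial size, with any loss and any regularizer, guarantees better exponents at all of its approximate stationary points. For least squares, the exponent that can be guaranteed tends to zero as the width of a non-orthogonal target grows.

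## 1 Introduction

Neural networks with $\ell_1$-bounded weights can be estimated at the rate $n^{-1/2}$, up to factors that are logarithmic in the number of parameters (Golowich et al., 2018; Taheri et al., 2021). These guarantees concern global optima of non-convex objectives, whereas training algorithms only return points with a small gradient. One would like to know whether the rate survives this difference.

In several simpler models it does: under curvature conditions, stationary points share the guarantees of global optima (Loh and Wainwright, 2015; Elsener and van de Geer, 2019). Taheri, Xie, and Lederer (2025) propose that the same is true for neural networks. They state the rate $n^{-1/2}$ for stationary points of shallow linear networks and, under orthogonality conditions, of shallow ReLU networks. They conjecture an extension to deep networks and conclude that global optimization is unnecessary.

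Their theorems cannot hold as stated, because the zero network is always stationary (Example 1). But that could be a defect of one parametrization. The underlying question is whether *some* architecture, regularizer, or algorithm recovers the rate of the global optimum.

This paper answers the question for approximate stationary points and for statistical-query algorithms. The rates, up to logarithmic factors, are as follows.

| Method | Shallow orthogonal targets, any width | Non-degenerate targets, fixed depth and width $w\ge8$ |
|---|---|---|
| Global optimum (known) | $n^{-1/2}$ | $n^{-1/2}$ |
| Our polynomial-time estimators | $n^{-1/3}$ | $n^{-1/4}$ |
| Lower bound, statistical queries | $n^{-1/3}$ | $n^{-1/4}$ |
| Lower bound, stationary points of any loss | $n^{-1/3}$ | $n^{-1/4}$ |
| Lower bound, stationary points of least squares | $n^{-1/3}$ | $n^{-1/(2\lfloor w/4\rfloor+1)}$ |

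The main difficulty lies in the upper bounds. An $\ell_1$-ball imposes neither exact sparsity nor a minimal signal strength. A target can therefore mix strong neurons with neurons at or below the detection limit, and its low-order moments can vanish altogether.

**Paper contribution.** There are three main contributions.

1. We identify the exponent $1/3$ for the ReLU targets of Taheri et al. (2025), with constants independent of the width (Theorems 1 and 2).
2. We identify the exponent $1/4$ for deep targets, without any orthogonality (Theorems 3 and 4).
3. We show that, for these deep targets, guarantees for the approximate stationary points of least squares are polynomially worse than what polynomial time allows (Theorem 4).

**Paper outline.** Section 2 treats shallow networks and Section 3 deep networks. Section 4 reviews related work, Section 5 states the technical results, and Section 6 concludes. All proofs are in the Appendix.

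**Notations.** We write $\sigma$ for the entrywise ReLU. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the Frobenius norm of a matrix or tensor, and the $L^2$-norm of a function. The entrywise $\ell_r$-norm is $\|\cdot\|_r$, and the operator norm is $\|\cdot\|_{\rm op}$. For an orthogonal projection $P$, we set $P^\perp:=I-P$. We assume $n\ge3$ and set $\Lambda:=\log(nd)$.

The constants $c,C>0$ may change from line to line. They are absolute for shallow targets and depend only on $(w,L,\kappa)$ for deep targets. Running times count real-arithmetic operations, eigendecompositions, and Gaussian draws.

## 2 Statistical guarantees for shallow ReLU neural networks

Consider $n$ independent observations
$$y_i=f(x_i)+\eta_i,\qquad x_i\sim\mathcal N(0,I_d),\qquad \eta_i\sim\mathcal N(0,1),$$
with noise independent of the inputs. The excess risk of a predictor $\hat f$ is $\|\hat f-f\|^2$.

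**Assumption 1 (Model Assumptions).** The target is $f(x)=\gamma^\top\sigma(\Theta x)$ with $\gamma\in\mathbb R^w$, $\Theta\in\mathbb R^{w\times d}$, and $\|\gamma\|_1,\|\Theta\|_1\le1$. The rows of $\Theta$ are pairwise orthogonal.

This is Assumption 2 of Taheri et al. (2025), with exact orthogonality and with radius $1$ in place of $\sqrt{\log n}$. Both changes strengthen our lower bounds. Our upper bounds also hold for smaller noise variances, so rescaling $y$ extends them to radius $\sqrt{\log n}$ at a logarithmic cost.

**Theorem 1 (Statistical Guarantees for Shallow ReLU Networks).** There is a randomized estimator $\hat f$ with running time $(nd)^C$ such that, under Assumption 1,
$$\|\hat f-f\|^2\le C\Lambda^5n^{-1/3}$$
with probability at least $1-1/n$.

The estimator is itself a shallow ReLU network with an intercept. Its first layer is computed from moments, and its output layer by $\ell_1$-constrained least squares. It does not need to know $w$.

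We now describe the methods that cannot improve on this rate. An *objective with $p$ parameters* has the form
$$\frac1n\sum_{i=1}^n\operatorname{loss}(\beta;x_i,y_i)+\operatorname{pen}(\beta),\qquad\beta\in\mathcal B,$$
where $\mathcal B\subset\mathbb R^p$ is closed and convex and each $\beta$ indexes a predictor $f_\beta$. All ingredients are chosen before seeing the data.

We require only basic regularity. The loss is non-negative, and both loss and penalty are locally Lipschitz in $\beta$. For bounded $\beta$, the value and the Lipschitz constant of the loss grow at most polynomially in $(x,y)$. The penalty has bounded sublevel sets in $\mathcal B$. This covers $\ell_1$-regularized ReLU networks of every depth and width.

**Definition 1 (Approximate Stationary Points).** Let $q:=4\log(np)$. A point $\tilde\beta\in\mathcal B$ is *$\tau$-approximately stationary* if
$$\Bigl(\frac1n\sum_{i=1}^nG(x_i,y_i)+\tilde z+\xi\Bigr)^\top(\beta-\tilde\beta)\ge0\qquad\text{for all }\beta\in\mathcal B$$
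holds for a measurable choice of Clarke subgradients $G(x,y)\in\partial\operatorname{loss}(\tilde\beta;x,y)$, a subgradient $\tilde z\in\partial\operatorname{pen}(\tilde\beta)$, and a vector $\xi$ with $|\xi_j|\le\tau\|G_j\|_{L^q}$ for all $j$.

For $\tau=0$, this is the notion of stationarity in Taheri et al. (2025). For $\tau>0$, it is a small-gradient criterion in which each partial derivative is measured on its own scale. The level $\tau\asymp\sqrt{\log(np)/n}$ corresponds to the sampling error of the gradient. Taheri et al. phrase approximate stationarity through objective values but appeal to small gradients for computability.

An algorithm might avoid the bad stationary points, so we also consider *statistical queries* (Feldman et al., 2017). A query is a function $\phi(x,y)\in[0,1]$. With $\mu:=\mathbb E\phi$, a valid answer is any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$. Queries may be adaptive and randomized. This model captures gradient, Newton, and moment methods, from any initialization, that tolerate errors of the size of the sampling error. Our estimators can be run in this model with the same guarantees.

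**Theorem 2 (Lower Bounds for Shallow ReLU Networks).** Suppose that $d\ge Cn^{2/3}\log^2(np)$.

1. Consider any objective with $p$ parameters, and let $C\sqrt{\log(np)/n}\le\tau\le1$. There is a target satisfying Assumption 1 with $w=2$ for which, with probability at least $1-1/n$, some $\tau$-approximate stationary point has
$$\|f_{\tilde\beta}-f\|^2\ge\frac{c\,\tau^{2/3}}{\log(np)}.$$
2. Consider any algorithm that makes $p$ statistical queries. There are such a target and valid answers for which, with probability at least $1-1/n$, the output has excess risk at least $cn^{-1/3}/\log(np)$.

Since $p$ enters only through its logarithm, even $\exp(n^{o(1)})$ parameters or queries do not change the exponent.

The cube root has a simple origin. A neuron with unit $\ell_1$-norm that is spread evenly over $s$ inputs has variance of order $1/s$. Its correlations with the products $x_jx_k$ are of order $s^{-3/2}$, which falls below the sampling error at $s=n^{1/3}$.

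## 3 Statistical guarantees for deep ReLU neural networks

We now drop orthogonality and allow any fixed number $L\ge1$ of hidden layers.

**Assumption 2 (Model Assumptions (Deep)).** The target is
$$f(x)=W_L\,\sigma\bigl(W_{L-1}\cdots\sigma(W_1\,\sigma(\Theta x))\bigr),$$
where all hidden layers have width $w$ and $\|\Theta\|_1,\|W_1\|_1,\dots,\|W_L\|_1\le1$. Moreover, for some $\kappa>0$,
$$\mathbb E\bigl[\nabla f(x)\nabla f(x)^\top\bigr]\succeq\kappa\,\Theta^\top\Theta.\tag{1}$$

Condition (1) says that the later layers do not cancel a direction read by the first layer. It is unchanged when $\Theta$ is multiplied by a positive scalar, so it puts no lower bound on the signal. It also allows linearly dependent rows.

**Theorem 3 (Statistical Guarantees for Deep ReLU Networks).** For every $(w,L,\kappa)$, there is an estimator $\hat f$ with running time $(nd)^C$ such that, under Assumption 2,
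$$\|\hat f-f\|^2\le C\Lambda^2n^{-1/4}$$
with probability at least $1-1/n$. The estimator has the architecture of the target and satisfies the same $\ell_1$-bounds.

The exponent depends on neither depth nor width. The next result shows that it is optimal, and that least squares cannot guarantee it.

**Theorem 4 (Lower Bounds for Deep ReLU Networks).** Let $w\ge8$ and $L\ge1$. There is a $\kappa_0(w,L)>0$ such that the following holds for targets satisfying Assumption 2 with $\kappa\le\kappa_0$, whenever $d\ge Cn^{2/3}\log^2(np)$.

1. The two parts of Theorem 2 hold with the bounds $c\tau^{1/2}/\log(np)$ and $cn^{-1/4}/\log(np)$, respectively.
2. If $\operatorname{loss}(\beta;x,y)=(y-f_\beta(x))^2$, the first part of Theorem 2 holds with the bound $c\tau^{2/(\ell+1)}/\log(np)$, where $\ell:=2\lfloor w/4\rfloor$.

Thus, up to logarithms, statistical-query methods need the square of the sample size that the global optimum needs. The estimator of Theorem 3 escapes the second bound because it correlates the inputs with *squared* residuals, whereas least-squares gradients are linear in the residuals.

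## 4 Related literature

Bad local minima are known for particular objectives, such as shallow ReLU networks with orthogonal targets (Safran and Shamir, 2018) and separable penalties in sparse regression (Zhang et al., 2017). Theorems 2 and 4 apply to all objectives at once.

Shallow targets with orthogonal or well-conditioned neurons have been learned by tensor methods (Zhong et al., 2017), designed losses (Ge et al., 2018), and gradient descent (Li et al., 2020). Their sample sizes grow polynomially in $d$ and depend on the spread of the neurons' sizes. Theorem 1 has neither dependence. Its proof uses Gaussian contractions (Ma et al., 2016), spectral truncation (Schramm and Steurer, 2017), and power iterations (Anandkumar et al., 2014).

The closest predecessor of Theorem 3 is Chen et al. (2021), from whom we take the idea of growing a subspace through residual-weighted second moments. They do not need condition (1). However, they assume noiseless labels, and their bounds are at least linear in $d$ and exponential in the inverse accuracy. Damian et al. (2025) recover the index space of a fixed piecewise linear link function from order $d$ samples. Theorem 3 allows $d\gg n$ and holds uniformly over arbitrarily weak signals.

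Statistical-computational gaps for exactly sparse single-index models are known; see Brennan and Bresler (2020) and Chen et al. (2026). Our lower bounds use established tools:

- hidden directions (Diakonikolas et al., 2017);
- alternating planar networks (Diakonikolas et al., 2020);
- polynomial set systems (DeVore, 2007);
- a counting argument of Szörényi (2009).

Testing against a single reference function goes back at least to Feldman (2012). To our knowledge, the matching exponents for $\ell_1$-bounded networks are new.

## 5 Technical results

### 5.1 Technical results for shallow ReLU neural networks

The first result turns a noisy fourth moment into candidate neurons. It loses only a logarithmic factor, whatever the number, signs, and sizes of the components.

**Proposition 1 (Candidate Neurons).** Let $v_1,v_2,\ldots\in\mathbb R^d$ be orthonormal, $\sum_j|a_j|\le1$, and $\varepsilon\ge1/n$. Suppose that $\|\hat T-\sum_ja_jv_j^{\otimes4}\|^2\le\varepsilon$. From $\hat T$, one can compute in time $(nd)^C$ a random list of unit vectors with the following property. With probability at least $1-n^{-3}$, there are an index set $I$ and members $(u_j)_{j\in I}$ of the list such that
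$$\operatorname{Var}\Bigl[\sum_ja_j|v_j^\top x|-\sum_{j\in I}a_j|u_j^\top x|\Bigr]\le C\varepsilon\log^2n.$$

### 5.2 Technical results for deep ReLU neural networks

The second result shows that squared residuals always reveal a missing direction.

**Proposition 2 (Signal in the Squared Residuals).** Suppose that Assumption 2 holds, and let $P$ be an orthogonal projection of rank at most $w$.

1. Every function $g$ of $Px$ satisfies $\|f-g\|\ge c\|\Theta P^\perp\|$.
2. Set $z:=P^\perp x$ and $\Delta(x):=f(x)-f(Px)$. There is an explicit weight $0\le\psi(Px)\le C$, not depending on $f$, such that
$$M:=\mathbb E\bigl[\psi(Px)\,\Delta(x)^2\,(zz^\top-P^\perp)\bigr]$$
satisfies $\operatorname{tr}M\ge c\|\Theta P^\perp\|^2$. Moreover, $M=P^\perp\Theta^\top Z$ for some $Z\in\mathbb R^{w\times d}$ with $\|Z\|\le C\|\Theta P^\perp\|$.

### 5.3 Technical results for the lower bounds

**Proposition 3 (Hard Targets).** Let $s$ be a prime, $1\le k\le s/2$ an integer, and $d>2s^2$. Each of the following families consists of $s^{k+1}$ targets $f_v$ with $\|f_v\|\le1$ and $\|f_v-f_{v'}\|^2\ge c/s$ for $v\ne v'$.

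1. There is a family under Assumption 1 with $w=2$, and a family in the setting of Theorem 4, with the following property. Let $\mathbb P_v$ be the law of $(x,y)$ under $f_v$. For a suitable law $\mathbb P_0$, both $\chi^2(\mathbb P_v\,\|\,\mathbb P_0)$ and $\chi^2(\mathbb P_0\,\|\,\mathbb P_v)$ are at most one, and $R_v:=d\mathbb P_v/d\mathbb P_0$ satisfies
$$\bigl|\mathbb E_0[(R_v-1)(R_{v'}-1)]\bigr|\le C(k/s)^\alpha\qquad(v\ne v').$$
Here $\alpha=3$ for the first family and $\alpha=4$ for the second.
2. There is a family in the setting of Theorem 4 with $|\langle f_v,f_{v'}\rangle|\le(k/s)^{\ell+1}$ for $v\ne v'$.

## 6 Discussion

For $\ell_1$-bounded ReLU targets, the rate of the global optimum does not carry over to approximate stationary points or to statistical-query algorithms. For the latter, the optimal exponent is $1/3$ for orthogonal shallow targets and $1/4$ for non-degenerate deep targets.

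The results have three limitations.

1. The lower bounds need no complexity-theoretic hypothesis, but they do not cover every polynomial-time algorithm, nor tolerances far below the sampling error.
2. The estimators run in several stages, and their running times are polynomials of large degree. We do not claim that ordinary gradient descent attains their rates.
3. The upper bounds use Gaussian inputs. Theorem 3 also uses a fixed architecture without biases and condition (1).

## A Appendix: Example and auxiliary results

**Example 1 (The Zero Network).** For a shallow linear or ReLU network with parameters $\beta=(\gamma,\Theta)$, the least-squares loss changes by $O(\|\beta\|^2)$ near $\beta=0$. Hence, the origin is a strict local minimum for every sample and every positive $\ell_1$-penalty. It meets the norm and orthogonality conditions of Theorems 1 and 3 in Taheri et al. (2025). Its excess risk is $\|f\|^2$, whereas their bounds tend to zero for a fixed target.

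**Lemma 1 (Averages).** For $q\ge2$, the average of $m$ independent copies of a variable $X$ is within $C\sqrt{q/m}\,\|X\|_{L^q}$ of $\mathbb EX$ with probability at least $1-e^{-q}$.

*Proof.* Symmetrization and the inequalities of Khintchine and Minkowski bound the $L^q$-norm of the error by $C\sqrt{q/m}\,\|X\|_{L^q}$. Apply Markov's inequality. ∎

Both estimators split the data into at most $C\log n$ batches of equal size. On each batch, they average at most $(nd)^C$ functions that do not depend on that batch. These functions satisfy $\|X\|_{L^q}\le Cq^3$ for all $q\ge2$, by Gaussian moment bounds and $|f(x)|\le\|\Theta x\|$. By Lemma 1, with probability at least $1-n^{-2}$, every average is within
$$t:=C\Lambda^4/\sqrt n$$
of its mean. We work on this event. We also assume $t\le1$, since otherwise $\hat f=0$ satisfies both theorems. Truncating the functions at $C\Lambda^3$ and rescaling them shows that statistical queries give the same accuracy $t$.

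**Lemma 2 (Thresholding).** Suppose that $\|\hat a-a\|_\infty\le t$, and let $\tilde a$ be the entrywise soft-thresholding of $\hat a$ at level $t$. Then $\|\tilde a-a\|^2\le(2t)^{2-r}\|a\|_r^r$ for $r\in[1,2]$.

*Proof.* Each entry satisfies $|\tilde a_i-a_i|\le\min\{|a_i|,2t\}$. ∎

**Lemma 3 (Counting).** Consider vectors $g_v$ of norm at most one in a Hilbert space, with $|\langle g_v,g_{v'}\rangle|\le\tau^2/32$ for $v\neq v'$. For every $\phi$, at most $32/\tau^2$ indices satisfy $|\langle g_v,\phi\rangle|>\tau\|\phi\|/4$.

*Proof.* Suppose there are $N$ such indices. Summing the vectors with suitable signs and using Cauchy–Schwarz gives $N^2\tau^2/16\le N+N^2\tau^2/32$. ∎

## B Appendix: Proofs for shallow ReLU networks

### B.1 Proof of Theorem 1

The proof estimates a subspace from second moments, estimates the fourth moment on that subspace, and then fits the output layer.

Write $f(x)=\sum_ja_j\sigma(v_j^\top x)$ with orthonormal $v_j$ and $|a_1|\ge|a_2|\ge\cdots$. Set $b_j:=|a_j|\|v_j\|_1=|\gamma_j|\|\Theta_{j\cdot}\|_1$. Cauchy–Schwarz gives $\sum_j\sqrt{b_j}\le1$. Since $|a_j|\le b_j$, we obtain
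$$\sum_j|a_j|\le\sum_jb_j\le1,\qquad|a_j|\le j^{-2}.$$
Set $T_r:=\sum_ja_jv_j^{\otimes r}$ and $\varepsilon:=t^{2/3}$. With $H_r$ the Hermite tensors, Gaussian integration by parts gives $T_2=\sqrt{2\pi}\,\mathbb E[yH_2(x)]$ and $T_4=-\sqrt{2\pi}\,\mathbb E[yH_4(x)]$.

*Step 1: Second moment.* Hölder's inequality yields $\|v_j^{\otimes2}\|_{4/3}=\|v_j\|_{4/3}^2\le\|v_j\|_1$, so $\|T_2\|_{4/3}\le1$. Soft-threshold the empirical version of $T_2$ from the first batch. By Lemma 2, the result satisfies $\|\hat T_2-T_2\|^2\le C\varepsilon$.

Let $J:=\min\{d,\lceil\varepsilon^{-1/3}\rceil\}$, so that $\sum_{j>J}a_j^2\le\varepsilon$. Let $P$ project onto the $J$ eigenvectors of $\hat T_2$ with the largest absolute eigenvalues. The Eckart–Young theorem gives $\|P^\perp\hat T_2\|\le\|\hat T_2-T_2\|+\sqrt\varepsilon$. Therefore, $\|P^\perp T_2\|^2\le C\varepsilon$.

*Step 2: Fourth moment.* We project one index at a time and use the orthonormality of the $v_j$ to obtain
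$$\|T_4-P^{\otimes4}T_4\|^2\le4\sum_ja_j^2\|P^\perp v_j\|^2=4\|P^\perp T_2\|^2.$$
The second batch estimates the $J^4$ coordinates of $P^{\otimes4}T_4$ with total squared error at most $J^4t^2\le C\varepsilon^{5/3}$. The resulting tensor satisfies $\|\hat T-T_4\|^2\le C\varepsilon$.

*Step 3: Output layer.* Apply Proposition 1 to $\hat T$. Form a dictionary from the constant $1$, the functions $\sigma(\pm x_k)$ for $k\le d$, and the functions $\sigma(\pm u^\top x)$ for $u$ in the list. We have
$$f(x)=\tfrac12T_1^\top x+\tfrac12\sum_ja_j|v_j^\top x|,\qquad\|T_1\|_1\le1.$$
Hence, some combination of the dictionary with coefficient $\ell_1$-norm at most $3$ has squared distance at most $C\varepsilon\log^2n$ from $f$.

On the third batch, minimize the empirical risk over all such combinations up to an error $t$. This is a convex program. All pairwise products of $y$ and the dictionary functions are averaged to accuracy $t$, so empirical and population risks differ by at most $16t$ on the feasible set. We conclude that
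$$\|\hat f-f\|^2\le C\varepsilon\log^2n+33t\le C\Lambda^5n^{-1/3}.\qquad∎$$

### B.2 Proof of Proposition 1

The proof treats one scale of coefficients at a time. Fix $\lambda=2^{-i}$ with $0\le i\le\lceil\log_2n\rceil$, and let $I_\lambda:=\{j:\lambda\le|a_j|<2\lambda\}$.

*Step 1: Clipping.* Let $\mathcal C$ be the convex set of symmetric 4-tensors that have operator norm at most one as maps $(\mathbb R^d)^{\otimes3}\to\mathbb R^d$. By semidefinite programming, compute a $K\in\mathcal C$ within distance $1/n$ of the Euclidean projection of $\hat T/\lambda$ onto $\mathcal C$.

The projection of $\sum_j(a_j/\lambda)v_j^{\otimes4}$ is the tensor $K^*$ obtained by clipping each coefficient to $[-1,1]$. Indeed, this operation clips the singular values, and its result is symmetric. Projections are non-expansive, so the numbers $\delta_j:=\|(K-K^*)(v_j,\cdot,\cdot,\cdot)\|$ satisfy
$$\sum_j\delta_j^2\le\|K-K^*\|^2\le C\varepsilon/\lambda^2.\tag{2}$$
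Call $j\in I_\lambda$ *good* if $\delta_j\le1/100$. Its coefficient in $K^*$ is $\pm1$.

*Step 2: Initialization.* Draw a $d\times d$ standard Gaussian matrix $Y$ and form the symmetric matrix $S:=K(Y,\cdot,\cdot)$. Since $K\in\mathcal C$, we have $\mathbb ES^2\preceq I$. The bound for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1) then gives $\mathbb E\|S\|_{\rm op}\le\sqrt{2\log(2d)}$.

Fix a good $j$, and set $\zeta:=v_j^\top Yv_j$. Then $S=\zeta K(v_j,v_j,\cdot,\cdot)+S'$ with $S'$ independent of $\zeta$. By Jensen's inequality, $\mathbb E\|S'\|_{\rm op}\le\mathbb E\|S\|_{\rm op}$. Markov's inequality and the Gaussian tail therefore show that $\|S'\|_{\rm op}\le\zeta/100$ with probability at least $(2d)^{-C}$.

In that event, $S/\zeta$ is within $1/50$ of $\pm v_jv_j^\top$ in operator norm. The unit eigenvector of $S$ with the largest absolute eigenvalue is then within $1/10$ of the line through $v_j$. After $(nd)^C$ independent draws, this has happened for every good $j$ at every scale, with probability at least $1-n^{-3}$.

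*Step 3: Power iterations.* Apply $\lceil\log_2(nd)\rceil$ iterations of $u\mapsto K(u^{\otimes3})/\|K(u^{\otimes3})\|$ to each eigenvector, discarding it if a denominator vanishes. The results, over all scales, form the list.

Consider a good $j$ and a unit vector $u=\theta v_j+z$ with $z\perp v_j$ and $\|z\|\le1/10$. We have
$$u^{\otimes3}=z^{\otimes3}+\theta\,(v_j\otimes u\otimes u+z\otimes v_j\otimes u+z\otimes z\otimes v_j).$$
The tensor $K^*$ maps the second summand to $\pm\theta^3v_j$, and $K-K^*$ maps it to a vector of norm at most $3\delta_j$. Thus,
$$\|K(u^{\otimes3})\mp\theta^3v_j\|\le3\delta_j+\|z\|^3,\qquad\|K(u^{\otimes3})\|\ge0.95.$$
The next iterate has an orthogonal part of norm at most $4\delta_j+\|z\|/50\le1/10$. After a choice of sign, the final iterate $u_j$ therefore satisfies
$$\|u_j-v_j\|\le C(\delta_j+1/n).\tag{3}$$

*Step 4: The errors do not align.* Follow one successful run for each good $j$. Let $\Gamma$ be the Gram matrix of their current iterates. Its off-diagonal entries are at most $1/5$ in absolute value, and $\sum_j\Gamma_{ij}^2\le\|\Gamma\|_{\rm op}$ for every $i$.

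The Gram matrix of the third tensor powers has entries $\Gamma_{ij}^3$. Its absolute row sums, and hence its operator norm, are at most $1+\|\Gamma\|_{\rm op}/5$. Since $K$ is a contraction and the denominators are at least $0.95$, the next Gram matrix satisfies
$$\|\Gamma'\|_{\rm op}\le2+\|\Gamma\|_{\rm op}/2.$$
The initial norm is at most $d$, so the final norm is at most $5$. Consequently, $\|\sum_ju_j\otimes X_j\|^2\le5\sum_j\|X_j\|^2$ for all tensors $X_j$.

*Step 5: Approximation.* For $r\ge2$, write
$$u_j^{\otimes r}-v_j^{\otimes r}=u_j\otimes\bigl(u_j^{\otimes(r-1)}-v_j^{\otimes(r-1)}\bigr)+(u_j-v_j)\otimes v_j^{\otimes(r-1)}.$$
Unit vectors satisfy $\|u^{\otimes m}-v^{\otimes m}\|^2\le m\|u-v\|^2$. We use Step 4 for the first term and orthonormality for the second. Together with (2) and (3), this gives
$$\Bigl\|\sum_{j\text{ good}}a_j(u_j^{\otimes r}-v_j^{\otimes r})\Bigr\|^2\le10r\sum_{j\text{ good}}a_j^2\|u_j-v_j\|^2\le Cr\varepsilon.$$
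The normalized Hermite coefficients $\mu_r$ of the absolute value satisfy $\mu_1=0$ and $\sum_rr\mu_r^2=1$. By Parseval's identity, $\sum_{j\text{ good}}a_j(|u_j^\top x|-|v_j^\top x|)$ has variance at most $C\varepsilon$.

The variables $|v_j^\top x|$ are independent. Hence, the other indices in $I_\lambda$ contribute variance at most $4\lambda^2\cdot10^4\sum_j\delta_j^2\le C\varepsilon$. The indices that belong to no scale have $|a_j|<1/n$ and contribute at most $1/n$. The triangle inequality over the scales completes the proof. ∎

## C Appendix: Proofs for deep ReLU networks

Throughout, we use that $f$ is positively homogeneous and that $|f(x)-f(x')|\le\|\Theta(x-x')\|$.

### C.1 Proof of Theorem 3

The proof improves an estimate of $\Theta$ by a constant factor at a time. Unknown quantities of bounded dimension are enumerated on grids.

For a subspace $U$ of dimension at most $w+1$, with projection $P_U$, take a $1/n$-net of the $w\times d$ matrices with rows in $U$ and Frobenius norm at most one. Project its members onto the unit $\ell_1$-ball and call the result $\operatorname{Net}(U)$. This set has at most $n^C$ members. By non-expansiveness, one of them is within $\|\Theta P_U^\perp\|+1/n$ of $\Theta$.

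**Claim.** Given a matrix $\Theta'$ with $\|\Theta'\|_1\le1$ and a fresh batch, one can compute a list of $dn^C$ matrices in the unit $\ell_1$-ball with the following property. If $\rho:=\|\Theta-\Theta'\|\ge Ct^{1/4}$, some member is within $(1-c)\rho$ of $\Theta$.

Set $D:=\Theta-\Theta'$, and let $P$ project onto the row space of $\Theta'$. Then $\Theta P^\perp=DP^\perp$. We include $\operatorname{Net}(\operatorname{range}P)$ in the list, which settles the case $\|DP^\perp\|\le\rho/2$. Steps 1–3 treat the other case, with $M$ and $Z$ from Proposition 2.

*Step 1: An informative column.* The matrix $M=P^\perp D^\top Z$ is symmetric, has rank at most $w$, and has trace at least $c\rho^2$. Thus, $\|M\|_{\rm op}\ge c\rho^2$. Since $M^3=Z^\top DMD^\top Z$ and $\|Z\|\le C\rho$, we obtain $\|DMD^\top\|\ge c\rho^4$.

Denote the $i$th columns of $D$, $M$, and $Z$ by $D_i$, $M_i$, and $Z_i$. Since $\|D\|_1\le2$, we have
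$$\sum_i\|D_i\|\,\|DM_i\|\ge c\rho^4,\qquad\sum_i\|D_i\|\bigl(\rho^2+\|Z_i\|\bigr)\le2\rho^2+\|D\|\|Z\|\le C\rho^2.$$
Hence, there are a constant $c_1\in(0,1]$ and an index $i$ such that, with $\nu:=\rho^2+\|Z_i\|$,
$$\|DM_i\|\ge c_1\rho^2\nu,\qquad\|M_i\|\le\rho\nu.\tag{4}$$

*Step 2: Estimating the column.* Enumerate networks $g$ whose first layer has rows in $\operatorname{range}P$ and Frobenius norm at most one, using $1/n$-nets for all layers. One of these $n^C$ networks satisfies $|g(x)-f(Px)|\le C\|Px\|/n$. For each $g$, average
$$\psi(Px)\,(y-g(x))^2\,(zz^\top-P^\perp)$$
over the batch. The noise does not contribute to the mean, because $Px$, $z$, and the noise are independent. For the right $g$, the average is therefore entrywise within $2t$ of $M$.

The column $M_i$ need not have a small $\ell_1$-norm. However, the vector
$$D^\top Z_i=M_i+PD^\top Z_i$$
has $\ell_1$-norm at most $2\|Z_i\|$, and the correction $PD^\top Z_i$ lies in a ball of radius $C$ in $\operatorname{range}P$.

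Enumerate $i$ and a $1/n$-net of that ball. Add the net point to the estimated column, soft-threshold at level $3t$, and apply $P^\perp$. By Lemma 2 with $r=1$, one of the resulting vectors $u$ satisfies
$$\|u-M_i\|\le\sqrt{12t\nu}\le\sqrt{12t}\,\nu/\rho\le c_1\rho\nu/2.$$
Here we used $\nu\ge\rho^2$ and $\rho^4\ge48t/c_1^2$.

*Step 3: Progress.* By (4), this vector satisfies $\|Du\|\ge c_1\rho^2\nu/2$ and $\|u\|\le2\rho\nu$. For $U:=\operatorname{range}P+\mathbb Ru$, we obtain
$$\|\Theta P_U^\perp\|^2=\|DP^\perp\|^2-\frac{\|Du\|^2}{\|u\|^2}\le\Bigl(1-\frac{c_1^2}{16}\Bigr)\rho^2.$$
We add $\operatorname{Net}(U)$ to the list for every enumerated $u$. The net error $1/n$ is negligible against $\rho\ge Ct^{1/4}$, which proves the claim.

*Step 4: Iteration.* Suppose we hold a network $g$ of the given architecture with $\|f-g\|\le\delta$. We start from $g=0$ and $\delta=1$. Let $U$ be the row space of the first layer of $g$. By the first part of Proposition 2, $\operatorname{Net}(U)$ contains a matrix within $C\delta+1/n$ of $\Theta$.

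Apply the claim to every member of this set, keep both old and new members, and repeat with fresh batches. After a constant number of repetitions, the list has size $(nd)^C$ and contains a matrix within $\delta/4+Ct^{1/4}$ of $\Theta$.

Combine each member with a $1/n$-net of the remaining layers. One of these networks is within $\delta/4+Ct^{1/4}$ of $f$ in $L^2$. Select the network $g'$ with the smallest empirical risk on a further batch, which costs at most $2t$ in squared error. Then
$$\|f-g'\|\le\delta/4+Ct^{1/4}.$$
After $\lceil\log_2n\rceil$ such rounds, the squared error is at most $Ct^{1/2}\le C\Lambda^2n^{-1/4}$. ∎

### C.2 Proof of Proposition 2

The first part uses piecewise linearity, and the second uses homogeneity. Set $\rho:=\|\Theta P^\perp\|$ and assume $\rho>0$, since the claims are trivial otherwise.

*Part 1.* Choose a unit vector $u$ with $Pu=0$ and $b:=\|\Theta u\|\ge\rho/\sqrt w$. On any line in direction $u$, the function $g$ is constant, and $f$ has at most $N:=(w+1)^L$ affine pieces. Let $m_k$ be their slopes and $p_k$ their standard Gaussian probabilities. Note that $|m_k|\le b$.

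The Gaussian density is at most one, so the $k$th piece contributes at least $m_k^2p_k^3/12$ to the conditional mean of $(f-g)^2$. That conditional mean is therefore at least
$$\frac1{12b^4}\sum_k(m_k^2p_k)^3\ge\frac{(\sum_km_k^2p_k)^3}{12N^2b^4}.$$
By (1), the average of $\sum_km_k^2p_k$ over the lines is at least $\kappa b^2$. Jensen's inequality gives $\|f-g\|^2\ge\kappa^3b^2/(12N^2)$.

*Part 2.* Almost everywhere, $\nabla f=\Theta^\top h(x)$ for a measurable $h$ with $\|h(x)\|\le1$. Also, $|\Delta|\le\|\Theta z\|$. For any bounded $\psi$, Gaussian integration by parts in $z$ gives
$$M=\mathbb E\bigl[\psi\,\nabla_z(\Delta^2)\,z^\top\bigr]=P^\perp\Theta^\top Z,\qquad Z:=2\,\mathbb E[\psi\Delta\,hz^\top].$$
Bessel's inequality yields $\|Z\|^2\le4\,\mathbb E[\psi^2\Delta^2]\le4\rho^2\sup\psi^2$.

It remains to choose $\psi$. Let $m$ be the rank of $P$, and let $r\in\mathbb R^m$ be orthonormal coordinates of $Px$. Define
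$$V(r):=\mathbb E_z[\Delta^2],\qquad A(r):=\mathbb E_z[z^\top\nabla_z(\Delta^2)].$$
Then $0\le V\le\rho^2$ and $|A|\le2\rho^2$, and $V$ is locally Lipschitz. Since $\Delta^2$ is homogeneous of degree two, Euler's identity gives $A=2V-r^\top\nabla V$ almost everywhere.

Let $\omega(r):=(1+\|r\|^2)^{-(m+1)/2}$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^m$. We have $r^\top\nabla\omega\ge-(m+1)\omega$ and $\omega\ge c\varphi$. We integrate by parts, where the boundary terms vanish because $V$ is bounded, and use Part 1 to obtain
$$\int A\omega=\int V\bigl((m+2)\omega+r^\top\nabla\omega\bigr)\ge\int V\omega\ge c\|\Delta\|^2\ge c\rho^2.$$
The region $\|r\|>r_0$ contributes at most $C\rho^2/r_0$ in absolute value to the left-hand side. For a large constant $r_0$, the bounded weight $\psi:=\mathbf 1\{\|r\|\le r_0\}\,\omega/\varphi$ thus gives
$$\operatorname{tr}M=\int_{\|r\|\le r_0}A\omega\ge c\rho^2.$$
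If $m=0$, then $A=2V$, and $\psi=1$ works. ∎

## D Appendix: Proofs for the lower bounds

### D.1 Proof of Theorems 2 and 4

The proof shows that one reference problem looks like almost all of the hard targets.

Let $\alpha\in\{3,4,\ell+1\}$ be the exponent of the relevant family in Proposition 3. For the statements on queries, set $\tau:=n^{-1/2}$. Let $k:=\lceil\log_2(33pn^2)\rceil$. Choose a prime $s$ between $C_1k\tau^{-2/\alpha}$ and twice that number, with $C_1\ge2$ so large that the pairwise correlations are at most $\tau^2/32$. Our assumption on $d$ ensures $d>2s^2$.

By Lemma 3, any $p$ test functions detect at most $32pn$ targets at level $\tau/4$. Since the targets are separated, any predictor has squared distance at least $c/s$ from all but one of them. These exceptions are at most a fraction $1/n$ of the family. For all other targets, the excess risk is at least
$$c/s\ge c\,\tau^{2/\alpha}/\log(np).$$

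*Case 1: Stationary points.* Let $\tilde\beta$ minimize $\mathbb E_0[\operatorname{loss}]+\operatorname{pen}$ over $\mathcal B$. We use Clarke's optimality condition and the inclusion $\partial\,\mathbb E_0[\operatorname{loss}]\subset\mathbb E_0[\partial\operatorname{loss}]$, which holds for integrable Lipschitz constants (Clarke, 1983, Proposition 2.4.3 and Theorem 2.7.2). They provide subgradients $G$ and $\tilde z$ with
$$(\mathbb E_0G+\tilde z)^\top(\beta-\tilde\beta)\ge0\qquad\text{for all }\beta\in\mathcal B.$$
Apply the counting argument to the vectors $R_v-1$, the tests $G_1,\dots,G_p$, and the predictor $f_{\tilde\beta}$. For a non-exceptional $v$,
$$|\mathbb E_vG_j-\mathbb E_0G_j|\le\frac\tau4\|G_j\|_{L^2(\mathbb P_0)}\le\frac\tau2\|G_j\|_{L^q(\mathbb P_v)}.$$
The last step uses Cauchy–Schwarz, $\chi^2(\mathbb P_0\,\|\,\mathbb P_v)\le1$, and $q\ge4$.

By Lemma 1, with probability at least $1-1/n$, each empirical average of $G_j$ is within $\tau\|G_j\|_{L^q(\mathbb P_v)}/2$ of $\mathbb E_vG_j$. Definition 1 then holds with $\xi:=\mathbb E_0G-n^{-1}\sum_iG(x_i,y_i)$.

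*Case 2: Least squares.* Let $\tilde\beta$ minimize $\|f_\beta\|^2+\operatorname{pen}(\beta)$. As in Case 1, and by the chain rule, there is a measurable $g(x)\in\partial_\beta f_{\tilde\beta}(x)$ for which the optimality condition holds with $2\,\mathbb E[f_{\tilde\beta}g]$ in place of $\mathbb E_0G$.

The function $G:=-2(y-f_{\tilde\beta})g$ is a subgradient of the loss. It satisfies
$$\mathbb E_vG_j-2\,\mathbb E[f_{\tilde\beta}g_j]=-2\langle f_v,g_j\rangle,\qquad\|G_j\|_{L^q(\mathbb P_v)}\ge2\|g_j\|,$$
where the inequality holds because the noise has unit variance. Apply the counting argument to the vectors $f_v$ and the tests $g_j$, and conclude as in Case 1.

*Case 3: Statistical queries.* Fix the randomness of the algorithm and answer every query $\phi$ with $\mu_0:=\mathbb E_0\phi$. Use the centered queries as tests. For a non-exceptional $v$, the mean $\mu:=\mathbb E_v\phi$ satisfies $|\mu-\mu_0|\le\tau\sqrt{\operatorname{Var}_0\phi}/4$.

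Replacing $\phi$ by $1-\phi$ if needed, assume $\mu\le1/2$. From $\operatorname{Var}_0\phi\le\mu_0$ we get $\sqrt{\mu_0}\le\sqrt\mu+\tau/4$, and then
$$|\mu-\mu_0|\le\frac{\tau\sqrt\mu}4+\frac{\tau^2}{16}\le\max\Bigl\{\frac1n,\sqrt{\frac{\mu(1-\mu)}n}\Bigr\}.$$
All answers are therefore valid for $v$. Let the oracle for each target give the answer $\mu_0$ whenever it is valid, and the true mean otherwise. For a uniformly random target, the algorithm then fails with probability at least $1-1/n$. Hence, the same holds for some fixed target. ∎

### D.2 Proof of Proposition 3

The proof hides a fixed small network in sparse directions.

*Step 1: Directions.* The graphs of the polynomials of degree at most $k$ over $\mathbb F_s$ are $s^{k+1}$ subsets of $\mathbb F_s^2$. Each has size $s$, and any two share at most $k$ points. Their normalized indicators are unit vectors $v\in\mathbb R^{s^2}$ with $\|v\|_1=\sqrt s$ and $0\le v^\top v'\le k/s$. Select one input coordinate $x_0$ and two further disjoint blocks $x',x''$ of $s^2$ coordinates each.

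*Step 2: Networks.* All targets have the form $f_v=s^{-1/2}F(x_0,z)$.

In the orthogonal case, take $z:=v^\top x'$ and
$$F(x_0,z):=\tfrac18\bigl(\sigma(x_0+z)+\sigma(x_0-z)\bigr).$$
The two rows $(1,\pm v)/(4\sqrt s)$ and the output weights $(1/2,1/2)$ satisfy Assumption 1.

In the deep case, take $z:=(v^\top x',v^\top x'')$ and, for an even $m$ with $4\le m\le w/2$,
$$F(z):=c_0\sum_{j=0}^{2m-1}(-1)^j\sigma\bigl(z_1\cos(\pi j/m)+z_2\sin(\pi j/m)\bigr).$$
We use $m=4$ for the first statement and $m=\ell$ for the second. Further layers pass on the positive and negative parts of the output. For a small $c_0=c_0(w,L)$, all $\ell_1$-bounds hold, with a first layer proportional to $s^{-1/2}$ and later layers independent of $s$.

The function $F$ is even, and it is nonzero because it has kinks. It changes sign under rotation by $\pi/m$. Its angular frequencies are therefore odd multiples of $m$, so $F$ is orthogonal to all polynomials of degree less than $m$. The same symmetry makes $\mathbb E[\nabla F\nabla F^\top]$ a positive multiple of the identity. Both sides of (1) scale as $1/s$, so (1) holds with a constant $\kappa_0(w,L)$.

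In all cases, $F$ is even and non-constant in $z$. For small $c_0$, it is also $1/4$-Lipschitz in $z$.

*Step 3: Correlations of the targets.* The variables $z$ and $z'$ belonging to $v\ne v'$ have correlation $\rho:=v^\top v'\le k/s\le1/2$. For a function $\Phi$ with Hermite components $\Phi_j$ in $z$,
$$\mathbb E[\Phi(z)\Phi(z')]=\sum_j\rho^j\|\Phi_j\|^2.\tag{5}$$
This gives $\|f_v-f_{v'}\|^2\ge s^{-1}\sum_{j\ge1}\|F_j\|^2\ge c/s$. For $m=\ell$, it also gives $|\langle f_v,f_{v'}\rangle|\le\rho^\ell/s$, which proves the second statement.

*Step 4: Correlations of the likelihood ratios.* Define $\mathbb P_0$ by $y=s^{-1/2}F(x_0,z_0)+\eta$, where $z_0$ is a standard Gaussian independent of $x$ and $\eta$. The $\chi^2$-divergence is convex in each argument and equals $e^{(a-b)^2}-1$ between $\mathcal N(a,1)$ and $\mathcal N(b,1)$. Both divergences are therefore at most
$$\mathbb E\exp\Bigl(\frac{\|z-z_0\|^2}{16s}\Bigr)-1\le\frac1s.$$
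Under $\mathbb P_0$, the pair $(x_0,y)$ is independent of $(x',x'')$. Given $(x_0,y)$, the function $R_v-1$ is even and centered in $z$. By (5), the correlation of two likelihood ratios is at most $\rho^2/s\le(k/s)^3$. This settles the orthogonal case.

For $m=4$, we need a better bound on the component of degree two. With respect to the law in which $y\sim\mathcal N(0,1)$ is independent of $x$, the density of $\mathbb P_v$ is
$$Q(y,z)=\exp\Bigl(\frac{yF(z)}{\sqrt s}-\frac{F(z)^2}{2s}\Bigr)=\sum_{j\ge0}\frac{s^{-j/2}F(z)^j}{j!}\operatorname{He}_j(y).$$
The density of $\mathbb P_0$ is $\bar Q(y):=\mathbb E_zQ(y,z)$. Since $\mathbb EF=0$ and $\mathbb EF^2\le1$, Jensen's inequality gives $\bar Q\ge1/2$.

The terms $j=0$ and $j=1$ have no component of degree two in $z$. Hence, the degree-two component of $R_v=Q/\bar Q$ has squared $L^2(\mathbb P_0)$-norm at most
$$2\sum_{j\ge2}\frac{\mathbb E[F^{2j}]}{s^jj!}\le\frac C{s^2},$$
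where we used $|F(z)|\le\|z\|/4$. By (5), the correlation is at most $C\rho^2/s^2+\rho^4/s\le C(k/s)^4$. ∎
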